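# On exact unbiasedness of Smirnov type tests for samples of equal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the two-sided Kolmogorov–Smirnov test for two samples of equal size $n\ge2$ is strictly unbiased, at every level, against every pair of distinct continuous distributions. The same holds for nonconstant rank-weighted versions of the statistic and for its range version for $k$ samples of equal size. The analogous tests of symmetry are unbiased for every sample size. These results follow from a finite-sample substitute for Anderson's inequality.

For two continuous samples of equal size we prove three further results. For the unweighted test with a critical value of the usual order, power minus level is bounded below by a trimmed and truncated Cramér–von Mises distance, with a constant free of $n$. For this test and for Kuiper's test, the $n$-th root of the type II error probability is concave in either distribution, so Kuiper's test is unbiased too. In contrast, the Cramér–von Mises test is biased at some level for every $n\ge3$.

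## 1. Introduction

The power of a distance test against arbitrary alternatives is usually studied in the limit. The empirical process is replaced by a Brownian bridge, and Anderson's inequality [1] shows that a shift can only lower the probability of acceptance. Ermakov [9, Theorem 7.1] proved in this way that the Cramér–von Mises test is asymptotically unbiased, uniformly over alternatives whose normalized distance from the hypothesis exceeds a fixed constant. His description of its consistent sequences of alternatives rests on that theorem. The Kolmogorov test is treated in [10].

Such arguments do not decide whether the power exceeds the level for a given sample size. Indeed, the one-sample Kolmogorov and Cramér–von Mises tests are biased (Massey [16], Thompson [20]). The two-sample test of Smirnov [18] can be biased when the sample sizes differ (Gordon and Klebanov [12]). Bubeliny [4] examined its smallest attainable levels and found both biased and unbiased cases.

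Exact positive results are known for the chi-squared test with equiprobable cells [7] and for one-sided rank tests against ordered alternatives (Lehmann [15]). Lehmann also built a strictly unbiased two-sided test from disjoint quadruples of observations. It has only trivial asymptotic power at distance $n^{-1/2}$ from the hypothesis.

We consider four questions. All distributions are assumed continuous.

*Is the two-sided Smirnov test unbiased when the sample sizes are equal?*

It is strictly unbiased, for every $n\ge2$ and at every level (Theorem 4.1). To our knowledge this was known only in special cases, such as $n=2$ and the smallest attainable level. The theorem allows arbitrary weights depending on the pooled rank, provided the statistic is not constant. It also covers the $k$-sample test of Birnbaum and Hall [2]. For tests of symmetry we obtain unbiasedness for every sample size (Theorem 4.2).

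*What replaces Anderson's inequality in a finite sample?*

Let $(Z_i,Y_i)$, $1\le i\le N$, be i.i.d., where $Z_i$ is continuous and $Y_i=\pm1$ depends on $Z_i$ in any way. Let $S_i$ be the sum of the signs attached to the $i$ smallest $Z$'s, and let $S_i^0$ be the simple symmetric random walk. We show that, for all $r_1,\dots,r_N$,

$$
\mathbf P(|S_i|\le r_i,\ 1\le i\le N)\le \mathbf P(|S^0_i|\le r_i,\ 1\le i\le N). \tag{1.1}
$$

This inequality is false conditionally on the $Z$'s, since the signs may then alternate deterministically. It is a special case of Theorem 3.1, which treats any number of labels and all increasing submodular functions of the ordering.

*By how much does the power exceed the level, and does it grow with the deviation from the hypothesis?*

For the Smirnov test with equal sample sizes, Theorem 4.3 gives a lower bound that is uniform in $n$. Unlike a limit theorem, it remains informative arbitrarily close to the hypothesis. Theorem 5.1 shows that the power of the Smirnov and Kuiper tests cannot increase when the two distributions are mixed with each other.

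*Is the same true of the Cramér–von Mises test?*

It is not. For equal sample sizes the statistic is smallest under the hypothesis in the increasing concave order, but for every $n\ge3$ there is a level at which the test is biased (Theorem 6.1).

The main proof minimizes the power over all alternatives and applies a reflection at the point where the distribution functions are farthest apart. Under the hypothesis, reflection of paths is the classical tool of Gnedenko and Korolyuk [11]. Finding the sign of a first variation by reflection is an idea from the method of moving planes; see Harrell, Kröger and Kurata [13]. The new step is a reflection that preserves measure under the alternative. Theorem 5.1 has a separate proof, based on the Lorentzian polynomials of Brändén and Huh [3].

Section 2 contains definitions and Section 3 the general inequality. Sections 4, 5 and 6 treat Smirnov, Kuiper and Cramér–von Mises tests. The proofs are in the Appendix. The letters $c$ and $C$ stand for positive constants that may change from line to line. The subscript in $\mathbf P_0$ and $\mathbf E_0$ refers to the hypothesis.

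## 2. Main definitions

### 2.1. Unbiasedness

A test is *unbiased* if its power against every alternative is at least its type I error probability. It is *strictly unbiased* if this inequality is always strict. The test of level $\alpha\in(0,1)$ generated by a statistic $T$ rejects for large $T$, with randomization at the critical value if necessary.

### 2.2. Words and overtakings

Each observation carries a label from $\{1,\dots,k\}$, $k\ge2$. Listing the labels in increasing order of the observations gives a word $w$, of length $|w|$.

Let $e_1,\dots,e_k$ be the unit vectors. Started at $x\in\mathbb Z^k$, a word defines the path with vertices $x,\ x+e_{w_1},\ x+e_{w_1}+e_{w_2},\dots$. We write $w:0\to x$ if the path started at $0$ ends at $x$. The smallest coordinate, the largest coordinate and the sum of the coordinates of $x$ are denoted by $\min x$, $\max x$ and $|x|$. Put

$$
V[x]=\{(j,l)\in\mathbb Z^2:\ \min x<j<l\le\max x\}.
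$$

Let $V(x,w)$ be the union of these sets over the vertices of the path started at $x$, and let $V(w)=V(0,w)$. Thus a pair $j<l$ belongs to $V(w)$ if one label occurs for the $l$-th time before some other label has occurred $j$ times. We call such a pair an *overtaking*.

For $k=2$, let $S_i$ be the difference of the two coordinates after $i$ steps. If $2\le r\le i\le|w|$ and $r\equiv i\pmod 2$, then

$$
|S_i|\ge r\iff\Bigl(\frac{i-r}2+1,\ \frac{i+r}2\Bigr)\in V(w). \tag{2.1}
$$

The direct implication is immediate. Conversely, suppose a vertex has coordinates $p\le(i-r)/2$ and $q\ge(i+r)/2$. Since $S$ has unit steps, $|S_i|\ge q-p-|p+q-i|\ge r$.

### 2.3. Submodular functions and Smirnov type statistics

A real function $\varphi$ of finite sets of pairs is *increasing submodular* if, for each pair $\pi$, the increment

$$
\partial_\pi\varphi(V)=\varphi(V\cup\{\pi\})-\varphi(V)
$$

is nonnegative and nonincreasing in $V$. We write $\varphi(w)$ for $\varphi(V(w))$. The class contains the constants and is closed under convex combinations. It also contains:

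- the *band indicators* $\mathbf 1\{V\cap\mathcal B\ne\emptyset\}$, where $\mathcal B$ is any set of pairs;
- nondecreasing concave functions of $\sum_{\pi\in V}m_\pi$, where $m_\pi\ge0$.

A statistic is of *Smirnov type* if it has one of two forms. For $k=2$,

$$
T=\max_i\psi_i(|S_i|), \tag{2.2}
$$

where the $\psi_i$ are nondecreasing. For $k$ samples of size $n$,

$$
T=\max_x\psi(\min x,\max x), \tag{2.3}
$$

where $x$ runs over the vertices of the path, and $\psi(p,q)$, $0\le p\le q\le n$, is nonincreasing in $p$ and nondecreasing in $q$.

In both cases $\mathbf 1\{T>\theta\}$ is a constant or a band indicator. For (2.2) this follows from (2.1). For (2.3), suppose first that $\psi(p,q)>\theta$ for some $q\le p+1$. Then $T>\theta$ always, as the first vertex with $\max x=q$ shows. Otherwise take $\mathcal B=\{(p+1,q):\psi(p,q)>\theta\}$.

Consequently, the critical function of any test generated by a Smirnov type statistic is increasing submodular.

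## 3. A finite-sample Anderson inequality

Let $(Z_i,Y_i)$, $1\le i\le N$, be i.i.d., where $Z_i$ has a continuous c.d.f. $H$ and $Y_i\in\{1,\dots,k\}$. Let $w$ be the word of the labels. The hypothesis states that $Y_i$ is uniform and independent of $Z_i$. In terms of

$$
F_\mu(t)=\mathbf P(H(Z_1)\le t,\ Y_1=\mu),\qquad 0\le t\le1,
$$

it says that $F_\mu(t)=t/k$ for all $\mu$ and $t$.

**Theorem 3.1.** *For every increasing submodular $\varphi$,*

$$
\mathbf E\varphi(w)\ge\mathbf E_0\varphi(w).
$$

*Suppose in addition that $\varphi$ takes different values on two words of length $N$ that are rearrangements of each other. Then for each $\eta\in(0,1/2)$ there is $c=c(\varphi,N,k,\eta)>0$ such that*

$$
\mathbf E\varphi(w)-\mathbf E_0\varphi(w)\ge c\int_\eta^{1-\eta}\sum_{\mu}\bigl(F_\mu(t)-t/k\bigr)^2dt. \tag{3.1}
$$

*In that case $\mathbf E\varphi(w)=\mathbf E_0\varphi(w)$ only under the hypothesis.*

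Inequality (1.1) is the case of two labels and a band indicator.

Now consider $k$ independent samples, each of size $n$, from continuous c.d.f.'s $G_1,\dots,G_k$. The hypothesis is $G_1=\dots=G_k$. Put $H=k^{-1}\sum_\mu G_\mu$. Call a word *balanced* if every label occurs in it $n$ times.

**Theorem 3.2.** *In this model $\mathbf E\varphi(w)\ge\mathbf E_0\varphi(w)$ for every increasing submodular $\varphi$. If $\varphi$ is not constant on balanced words, then for each $\eta\in(0,1/2)$ there is $c=c(\varphi,n,k,\eta)>0$ such that*

$$
\mathbf E\varphi(w)-\mathbf E_0\varphi(w)\ge c\int_{\{\eta\le H\le1-\eta\}}\sum_\mu(G_\mu-H)^2\,dH .
$$

## 4. Smirnov type tests

### 4.1. Homogeneity

**Theorem 4.1.** *Let $T$ be a Smirnov type statistic for $k$ independent samples of equal size from continuous distributions. Then, for every $\theta$,*

$$
\mathbf P(T>\theta)\ge\mathbf P_0(T>\theta).
$$

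*The inequality is strict if $0<\mathbf P_0(T>\theta)<1$ and the distributions are not all equal. If $T$ is not constant, the test generated by $T$ is strictly unbiased at every level.*

Write $\hat G_\mu$ for the empirical c.d.f.'s and $\hat H$ for their mean. The theorem applies to:

- the Smirnov statistic $n\sup|\hat G_1-\hat G_2|=\max_i|S_i|$;
- the statistics $\sup|\hat G_1-\hat G_2|\,v(\hat H)$ with any weight $v\ge0$, which include the median test;
- the maximally selected chi-squared statistic of Miller and Siegmund [17], since the $2\times2$ table cut at rank $i$ gives $2nS_i^2/(i(2n-i))$;
- the Birnbaum–Hall statistic $\max_{\mu,\nu}\sup|\hat G_\mu-\hat G_\nu|$.

Doksum and Sievers [8] invert such two-sample tests to obtain confidence sets for the transformation carrying $G_1$ to $G_2$. For equal sample sizes, these sets therefore cover any false continuous strictly increasing transformation with less than the nominal probability.

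### 4.2. Symmetry

Let $X_1,\dots,X_N$ be i.i.d. with a continuous c.d.f. The hypothesis is symmetry about zero. Let $S_i$ be the sum of the signs of the $i$ observations largest in absolute value. Then $\max_i|S_i|$ is the statistic studied by Butler [5].

**Theorem 4.2.** *For every $N$, every test of symmetry generated by a statistic (2.2) is unbiased against all continuous alternatives. It is strictly unbiased unless its critical function depends only on the number of positive observations.*

### 4.3. A bound uniform in the sample size

The constant in Theorem 3.2 depends on $n$. For the Smirnov test this dependence can be made explicit.

**Theorem 4.3.** *For every $\lambda>1$ and $\eta\in(0,1/2)$ there is $c=c(\lambda,\eta)>0$ with the following property. Let $n$ and $r$ be integers with $1\le r<n$ and $\lambda^{-1}\le r/\sqrt n\le\lambda$. Then, for two samples of size $n$ from any continuous $G_1,G_2$,*

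$$
\mathbf P\bigl(\max_i|S_i|>r\bigr)-\mathbf P_0\bigl(\max_i|S_i|>r\bigr)
\ge c\int_{\{\eta\le H\le1-\eta\}}\min\{1,\ n(G_1-G_2)^2\}\,dH .
$$

**Remark 4.1.** The order is sharp along fixed directions. Let $G_1,G_2$ have densities $1\pm\varepsilon g$ on $(0,1)$, where $g$ is bounded, $\int g=0$ and $\int g^2=1$. The power is unchanged when the two distributions are exchanged. The equal mixture of the two resulting laws has $\chi^2$-divergence

$$
\tfrac12\bigl[(1+\varepsilon^2)^{2n}+(1-\varepsilon^2)^{2n}\bigr]-1\le\cosh(2n\varepsilon^2)-1
$$

from the uniform law. Together with Theorem 4.3, this shows that power minus level is of exact order $n\varepsilon^2$ throughout the range $n\varepsilon^2\le1$.

## 5. Kuiper tests and concavity of the type II error

Consider two samples of size $n$. Let $T$ be the Smirnov statistic $\max_i|S_i|$ or the Kuiper statistic $\max_iS_i-\min_iS_i$ [14]. Fix an integer $r\ge1$ and put $\beta(G_1,G_2)=\mathbf P(T\le r)$.

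**Theorem 5.1.** *The following statements hold for continuous c.d.f.'s.*

*i. For fixed $G_2$, the function $G_1\mapsto\beta(G_1,G_2)^{1/n}$ is concave.*

*ii. Put $G^{(s)}=(1-s)G_1+sG_2$. If $0\le s\le u\le u'\le s'\le1$, then*

$$
\beta(G^{(s)},G^{(s')})\le\beta(G^{(u)},G^{(u')}).
$$

*In particular, the two-sample Kuiper test with equal sample sizes is unbiased at every level.*

Thus, for fixed $G_2$, the alternatives against which the power is at most a given number form a convex set. Statement *ii* is the finite-sample counterpart of the monotonicity along rays in Anderson's theorem.

## 6. Cramér–von Mises tests

For two samples of size $n$, the statistic $\int(\hat G_1-\hat G_2)^2d\hat H$ is proportional to $T=\sum_iS_i^2$.

**Theorem 6.1.** *i. For all continuous $G_1,G_2$ and every nondecreasing concave $\omega$, we have $\mathbf E\omega(T)\ge\mathbf E_0\omega(T)$.*

*ii. For every $n\ge3$, the test generated by $T$ at level $4/\binom{2n}{n}$ is biased.*

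The critical function in *ii* is an increasing function of $V(w)$, so submodularity cannot be omitted from Theorem 3.2. Its critical region is also that of a two-sided Wilcoxon test; on the bias of such tests for equal sample sizes see [19]. We do not know whether the Cramér–von Mises test of a fixed level is unbiased for all large $n$.

## Appendix. Proofs of the theorems

### A.1. Reflection under the alternative

Let $\mathcal C$ be the set of curves $F=(F_1,\dots,F_k)$ on $[0,1]$ whose coordinates are nonnegative and nondecreasing and satisfy $\sum_\mu F_\mu(t)=t$. This set is compact in the uniform metric. The derivatives $f_\mu$ are nonnegative and sum to one. Let $F^0$ be the curve with $F^0_\mu(t)=t/k$.

For a word of length $m$ put

$$
I_{s,t}(w)=\int_{s<t_1<\dots<t_m<t}f_{w_1}(t_1)\cdots f_{w_m}(t_m)\,dt_1\cdots dt_m ,
$$

with value $1$ for the empty word. This quantity is Lipschitz in $s$ and $t$, uniformly in $F$. It is continuous in $F$ by weak convergence of the product measures. In the model of Theorem 3.1,

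$$
\mathbf E\varphi(w)=\Psi(F):=N!\sum_{|w|=N}I_{0,1}(w)\varphi(w).
$$

Fix labels $a\ne b$ and put $h=F_a-F_b$. Let $\tau$ be the transposition of $a$ and $b$, acting on labels, words and coordinates.

**Lemma A.1.** *Let $h$ attain its maximum over $[0,1]$ at $t$. Let $x\in\mathbb Z_+^k$ satisfy $x_a\ge x_b$, and let $g$ be a nonnegative nonincreasing function of sets of pairs. Then, for every $m\ge0$,*

$$
\sum_{|w|=m}I_{t,1}(w)\,g(V(x,w))\ge\sum_{|w|=m}I_{t,1}(w)\,g(V(\tau x,w)), \tag{A.1}
$$

$$
\sum_{w:0\to x}I_{0,t}(w)\,g(V(w))\ge\sum_{w:0\to\tau x}I_{0,t}(w)\,g(V(w)). \tag{A.2}
$$

*Proof.* Put $D_\mu(s)=F_\mu(t+s)-F_\mu(t)$ for $0\le s\le1-t$, and let $L_\mu=D_\mu(1-t)$. The choice of $t$ gives $D_a\le D_b$.

A *configuration* is an ordered collection of $m$ labelled points $(\xi,\mu)$ with $0\le\xi\le L_\mu$. We give configurations Lebesgue measure divided by $m!$. The point $(\xi,\mu)$ is counted from the first moment $s$ at which $D_\mu(s)\ge\xi$. Outside a null set, the positions $\xi$ are distinct and so are these moments. The configurations whose labels, in order of counting, spell $w$ have measure $I_{t,1}(w)$.

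Start the path at $\tau x$. At moment $s$ its coordinates $a$ and $b$ are $A(D_a(s))$ and $B(D_b(s))$, where

$$
A(\xi)=x_b+\#\{a\text{-points in }[0,\xi]\},\qquad B(\xi)=x_a+\#\{b\text{-points in }[0,\xi]\}.
$$

Let $\sigma$ be the first $\xi$ in the common range $[0,L_a]$ at which $A(\xi)=B(\xi)$. If there is no such meeting, put $\sigma=L_a$. In both cases $A\le B$ on $[0,\sigma]$.

Exchange the labels $a$ and $b$ of all points in $[0,\sigma]$, and start the new path at $x$. Its counting functions $A',B'$ have three properties:

- $(A',B')=(B,A)$ on $[0,\sigma]$;
- $B'\le B$ everywhere;
- if a meeting occurred, $(A',B')=(A,B)$ from $\sigma$ on.

The same rule recovers $\sigma$ from $A'$ and $B'$, and only labels have been changed. Hence the map is injective and preserves measure.

Fix $s$ and put $\xi=D_a(s)$, $\zeta=D_b(s)$, so that $\xi\le\zeta$. If $\xi>\sigma$, a meeting occurred, and the two paths are at the same vertex. If $\xi\le\sigma$, then

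$$
A(\xi)\le B(\xi)=A'(\xi)\le B(\zeta),\qquad A(\xi)=B'(\xi)\le B'(\zeta)\le B(\zeta).
$$

So both new coordinates lie between the two old ones. The other coordinates are unchanged. At every moment, therefore, the interval $[\min,\max]$ of the new vertex lies inside that of the old vertex. The set of overtakings can only shrink, and (A.1) follows.

For (A.2), reverse time and put $D_\mu(s)=F_\mu(t)-F_\mu(t-s)$ for $0\le s\le t$. Now $D_b\le D_a$. The negatives of the vertices, read backwards, form a path from $-x$ or $-\tau x$ to $0$. Apply the construction with $m=|x|$, with $-x$ in place of $x$, and with the roles of $a$ and $b$ exchanged.

Beyond the common range only the initially larger counting function can grow. Hence, for a path from $-\tau x$ that ends at $0$, a meeting occurs in the common range. Its image therefore also ends at $0$. A change of sign preserves the inclusion of intervals. Since $g\ge0$, we obtain (A.2). ∎

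**Remark A.1.** A configuration on the left of (A.2) is not the image of one on the right unless its counting functions meet in the common range. The difference of the two sides is therefore at least the contribution of the configurations without a meeting.

### A.2. The first variation

For $\mu\ne\nu$, let $\mathcal X_{\mu\nu}$ consist of those $x\in\mathbb Z_+^k$, $|x|\le N-2$, for which $x_\mu=\max x$ and $x_\nu$ is strictly smaller than every other coordinate. The sets $\mathcal X_{\mu\nu}$ and $\mathcal X_{\nu\mu}$ are disjoint. Put $\pi(x)=(\min x+1,\max x+1)$.

We first find the effect of exchanging two adjacent letters. Let $y=x+e_\mu$ and $z=y+e_\nu$. Suppose $(j,l)$ belongs to $V[y]$ but to neither $V[x]$ nor $V[z]$. Then $l>\max x$, so $x_\mu=\max x$ and $l=x_\mu+1$. Also $j\le\min z$, so $y_\nu$ is the unique smallest coordinate of $y$ and $j=x_\nu+1$. Since $j<l$, we get $x\in\mathcal X_{\mu\nu}$ and $(j,l)=\pi(x)$. Conversely, $\pi(x)\in V[y]$ whenever $x\in\mathcal X_{\mu\nu}$.

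Hence, for $w:0\to x$ and $x\in\mathcal X_{\mu\nu}$,

$$
\varphi(w\mu\nu w')-\varphi(w\nu\mu w')=\partial_{\pi(x)}\varphi\bigl(V(w)\cup V(x+e_\mu+e_\nu,w')\bigr). \tag{A.3}
$$

If $x$ lies in neither $\mathcal X_{\mu\nu}$ nor $\mathcal X_{\nu\mu}$, the left side is zero.

For $x\in\mathcal X_{\mu\nu}$ define

$$
\gamma_{\mu\nu}(x,t)=N!\sum_{w:0\to x}\ \sum_{|w'|=N-2-|x|}I_{0,t}(w)I_{t,1}(w')\bigl[\varphi(w\mu\nu w')-\varphi(w\nu\mu w')\bigr],
$$

and put $\Gamma_{\mu\nu}(t)=\sum_{x\in\mathcal X_{\mu\nu}}\gamma_{\mu\nu}(x,t)$.

The gradient of $\Psi$ with respect to $f_\mu(t)$ is the Lipschitz function

$$
J_\mu(t)=N!\sum_{|w|+|w'|=N-1}I_{0,t}(w)I_{t,1}(w')\varphi(w\mu w').
$$

Almost everywhere, $\frac d{dt}I_{0,t}(w\nu)=f_\nu I_{0,t}(w)$ and $\frac d{dt}I_{t,1}(\nu w')=-f_\nu I_{t,1}(w')$. Therefore $J_\mu'=-\sum_{\nu\ne\mu}f_\nu(\Gamma_{\mu\nu}-\Gamma_{\nu\mu})$, and

$$
(J_a-J_b)'=-\sum_\mu f_\mu\Lambda_\mu. \tag{A.4}
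$$

Here the continuous functions $\Lambda_\mu$ are given by

$$
\Lambda_a=\Lambda_b=\Gamma_{ab}-\Gamma_{ba},\qquad
\Lambda_\mu=(\Gamma_{a\mu}-\Gamma_{b\mu})+(\Gamma_{\mu b}-\Gamma_{\mu a})\quad(\mu\ne a,b).
$$

**Lemma A.2.** *Let $h$ attain its maximum at $t$. If $\mu=a$ or $\nu=b$, then*

$$
\gamma_{\mu\nu}(x,t)\ge\gamma_{\tau\mu,\tau\nu}(\tau x,t),\qquad x\in\mathcal X_{\mu\nu}. \tag{A.5}
$$

*Consequently $\Lambda_\mu(t)\ge0$ for all $\mu$. If $t=1$, then also $J_a(1)\ge J_b(1)$.*

*Proof.* Put $z=x+e_\mu+e_\nu$. In both cases the definition of $\mathcal X_{\mu\nu}$ gives $x_a\ge x_b$ and $z_a\ge z_b$. Also $\pi(\tau x)=\pi(x)$. The right side of (A.3) is nonnegative and nonincreasing in each of the two sets in the union. Apply (A.2) to the sum over $w$, and then (A.1) to the sum over $w'$. This gives (A.5). Each $\Lambda_\mu(t)$ is a sum of differences of the two sides of (A.5).

Let $t=1$. Put $g_x(V)=\varphi(V\cup V[x+e_a])-\varphi(V)$. This function is a sum of increments, so it is nonnegative and nonincreasing. If $w:0\to x$, then $\varphi(wa)-\varphi(w)=g_x(V(w))$. This vanishes when $x_a<x_b$, since then $V[x+e_a]\subset V[x]$. Similarly, if $w:0\to\tau x$, then $\varphi(wb)-\varphi(w)=g_x(V(w))$, which again vanishes when $x_a<x_b$. Summing (A.2) with $g=g_x$ over $|x|=N-1$, $x_a\ge x_b$, gives $J_a(1)\ge J_b(1)$. ∎

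Call $(a,b,t)$ *extremal* for $F$ if $\ell=F_a(t)-F_b(t)$ is the largest of all the differences $F_\mu(s)-F_\nu(s)$. Put $Q(t)=\sum_\mu(F_\mu(t)-t/k)^2$, and note that $h^2/2\le Q\le1$.

**Lemma A.3.** *Let $0<\eta<1/2$, $\delta>0$ and $\kappa\ge0$. Suppose that $\Lambda_\mu(t)\ge\kappa\ell$ for all $\mu$ whenever $F\in\mathcal C$, $(a,b,t)$ is extremal for $F$, $0<\ell\le\delta$ and $\eta/2\le t\le1-\eta/2$. Then, for all $F\in\mathcal C$,*

$$
\Psi(F)-\Psi(F^0)\ge\frac\kappa8\int_\eta^{1-\eta}\min\{Q(t),\delta^2\}\,dt .
$$

*Proof.* Choose a continuous function $\rho$ with $0\le\rho\le\kappa/2$ that equals $\kappa/2$ on $[\eta,1-\eta]$ and vanishes outside $[\eta/2,1-\eta/2]$. Choose a $C^1$ function $\omega$ with $\omega(0)=0$ and $0\le\omega'\le1$, such that $\omega'=1$ on $[0,\delta^2/4]$ and $\omega'=0$ on $[\delta^2/2,\infty)$.

For $\varepsilon>0$, the continuous functional

$$
\Psi_\varepsilon(F)=\Psi(F)+\int_0^1\bigl(\varepsilon Q-\rho\,\omega(Q)\bigr)dt
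$$

attains its minimum on $\mathcal C$. We show that the minimizer is $F^0$.

Suppose that $F\ne F^0$ is a minimizer. Take $a,b$ from an extremal triple, and let $E$ be the compact set on which $h$ equals its maximum $\ell>0$. The gradient of $\Psi_\varepsilon$ in $f_a(t)$ minus its gradient in $f_b(t)$ is

$$
R(t)=J_a(t)-J_b(t)+2\int_t^1h\,\bigl(\varepsilon-\rho\,\omega'(Q)\bigr)ds .
$$

On any measurable set we may transfer a small fraction of $f_a$ to $f_b$, or of $f_b$ to $f_a$, without leaving $\mathcal C$. Minimality therefore gives

$$
R\le0\ \text{ a.e. on }\{f_a>0\},\qquad R\ge0\ \text{ a.e. on }\{f_b>0\}. \tag{A.6}
$$

By (A.4),

$$
R'=-\sum_\mu f_\mu\Bigl[\Lambda_\mu+2h\bigl(\varepsilon-\rho\,\omega'(Q)\bigr)\Bigr].
$$

Each bracket is at least $2\varepsilon\ell$ on $E$. Where $\rho\,\omega'(Q)=0$, this follows from Lemma A.2. At the other points of $E$ we have $\eta/2\le t\le1-\eta/2$ and $\ell^2\le2Q\le\delta^2$, so it follows from the assumption. The brackets are continuous. Hence $R'\le-\varepsilon\ell$ almost everywhere in a neighbourhood of $E$.

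Let $[t_0,t_1]$ be the leftmost component of $E$, possibly a single point. Since $h(0)=0$, we have $t_0>0$. Also $h<\ell$ to the left of $t_0$, so $f_a>0$ on a set of positive measure in every left neighbourhood of $t_0$. By (A.6) and the strict decrease of $R$, we get $R(t_1)<0$.

If $t_1<1$, there are points with $h<\ell$ arbitrarily close to $t_1$ on the right. Then $f_b>0$ on a set of positive measure in every right neighbourhood of $t_1$, and (A.6) gives $R(t_1)\ge0$. If $t_1=1$, Lemma A.2 gives $R(1)=J_a(1)-J_b(1)\ge0$. In both cases we have a contradiction.

Thus $\Psi_\varepsilon(F)\ge\Psi(F^0)$ for all $F$. Let $\varepsilon\to0$ and use $\omega(Q)\ge\min\{Q,\delta^2\}/4$. ∎

### A.3. Proofs of the theorems of Section 3

*Proof of Theorem 3.1.* By Lemma A.2, the assumption of Lemma A.3 always holds with $\kappa=0$. This proves the first inequality. For (3.1) it suffices to verify that assumption with some $\kappa>0$ and $0<\delta\le1$.

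Under the additional condition, some exchange of adjacent letters changes $\varphi$. So (A.3) is positive for some word of length $N$ and some vertex $x$. Let $M$ be the least value of $\max x$ for which this occurs.

Suppose that $w:0\to x$ and $\max x=M$. An exchange inside $w$ can change $\varphi$ only at a vertex $x'\in\mathcal X_{\mu'\nu'}$ with $x'+e_{\mu'}\le x$ coordinatewise. Such a vertex has $\max x'<M$, so the exchange has no effect. Hence, when $\max x=M$, the difference (A.3) does not depend on $w$.

Fix $\mu\ne b$. Since $\varphi$ is invariant under permutations of the labels, there is $x\in\mathcal X_{\mu b}$ with $\max x=M$ for which (A.3) is positive for some $w'$. Put $u=F(t)$. In multi-index notation $\sum_{w:0\to x}I_{0,t}(w)=u^x/x!$, so

$$
\gamma_{\mu b}(x,t)=u^xU(t),\qquad \gamma_{\tau\mu,a}(\tau x,t)=u^{\tau x}\tilde U(t).
$$

Here $U$ and $\tilde U$ are combinations of the integrals $I_{t,1}(w')$ with fixed nonnegative coefficients, and the coefficients of $U$ are not all zero. If $(a,b,t)$ is extremal, then $U(t)\ge\tilde U(t)$ by (A.1) and the identity $V(\tau w)=V(w)$. All other differences (A.5) are nonnegative. Therefore

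$$
\Lambda_\mu(t)\ge(u^x-u^{\tau x})U(t).
$$

If $\ell\le\delta$, the whole curve lies within $\delta$ of $F^0$. For $F^0$, both $U(t)$ and the coordinates of $u$ are bounded away from zero on $[\eta/2,1-\eta/2]$. By continuity this remains true for small $\delta$. Since $x_a>x_b$ and $u_a-u_b=\ell$, we get $\Lambda_\mu(t)\ge c\ell$. Finally, $\Lambda_b=\Lambda_a$. ∎

*Proof of Theorem 3.2.* Let $N=kn$, $\Pi=\{(j,l):1\le j<l\le n\}$ and $\pi^*=(n,n+1)$. A word of length $N$ is balanced if and only if $\pi^*\notin V(w)$. Define

$$
\varphi^*(V)=\begin{cases}\varphi(V\cap\Pi),&\pi^*\notin V,\\ \varphi(\Pi),&\pi^*\in V.\end{cases}
$$

Its increment at $\pi\in\Pi$ is $\partial_\pi\varphi(V\cap\Pi)\mathbf 1\{\pi^*\notin V\}$. Its increment at $\pi^*$ is $(\varphi(\Pi)-\varphi(V\cap\Pi))\mathbf 1\{\pi^*\notin V\}$. All other increments vanish. Thus $\varphi^*$ is increasing submodular.

Draw $Y_i$ uniformly and then draw $Z_i$ from $G_{Y_i}$. The corresponding curve satisfies $F_\mu(H(z))=G_\mu(z)/k$. The word is balanced with probability $p_n=N!/(n!^kk^N)$. Conditionally on this event, it has the same law as in the $k$-sample model. So the difference $\Psi(F)-\Psi(F^0)$ for $\varphi^*$ equals $p_n$ times the difference in Theorem 3.2. Now apply Theorem 3.1. ∎

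### A.4. Proofs of the theorems of Section 4

Theorem 4.1 follows from Theorem 3.2 and Section 2.3. For its last statement, note that a test of level $\alpha\in(0,1)$ generated by a nonconstant statistic has a nonconstant critical function. Theorem 4.2 follows from Theorem 3.1 with $Z_i=-|X_i|$ and with the sign of $X_i$ as the label.

For Theorem 4.3 we need a standard estimate. Let $p_m^L(i,j)$ be the probability that a simple symmetric random walk goes from $i$ to $j$ in $m$ steps without leaving $\{1,\dots,L-1\}$.

**Lemma A.4.** *Let $m/L^2$ lie in a fixed compact subset of $(0,\infty)$, and let $m\equiv i-j\pmod2$. Then, for large $L$, uniformly in $1\le i,j<L$,*

$$
p_m^L(i,j)\ge cL^{-1}\sin(\pi i/L)\sin(\pi j/L).
$$

*Proof.* Put $\xi=\pi i/L$, $\zeta=\pi j/L$ and $s=\pi^2m/(2L^2)$. The eigenfunction expansion and the parity condition give

$$
p_m^L(i,j)=\frac4L\sum_{1\le d<L/2}\cos^m(\pi d/L)\sin d\xi\,\sin d\zeta .
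$$

After division by $\sin\xi\sin\zeta$, the $d$-th term of the sum is at most $d^2e^{-sd^2}$ in absolute value. So the divided sum differs by a uniform $o(1)$ from

$$
\sum_{d\ge1}e^{-sd^2}\,\frac{\sin d\xi\,\sin d\zeta}{\sin\xi\,\sin\zeta}.
$$

Up to a positive factor, this is the heat kernel of the three-dimensional sphere averaged over a parallel. It is therefore continuous and strictly positive for $s>0$ and $(\xi,\zeta)\in[0,\pi]^2$; see [6]. ∎

*Proof of Theorem 4.3.* Constants here depend only on $\lambda$ and $\eta$. Theorem 3.2 covers any finite set of pairs $(n,r)$, so we may assume that $n$ is large.

Put $N=2n$, $q=\lfloor r/2\rfloor$ and $\delta=q/(4eN)$. Then $\delta$ is of order $n^{-1/2}$. We apply Lemma A.3 to the band indicator with

$$
\mathcal B=\{(j,l):l-j\ge r\}\cup\{(n,n+1)\}.
$$

On words of length $N$, it vanishes exactly when the word is balanced and $\max_i|S_i|\le r$. Let $(a,b,t)$ be extremal for $F$, with $0<\ell\le\delta$ and $\eta/2\le t\le1-\eta/2$. Then $|h|\le\ell$ everywhere. We write vertices as $(x_a,x_b)$ and put $S=x_a-x_b$.

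*Poisson representation.* Place independent Poisson processes of rate $N$ on the ranges of $F_a$ and $F_b$. During a time interval $(s,s')$ they spell $w$ with probability $N^{|w|}e^{-N(s'-s)}I_{s,s'}(w)$.

Let $P^-(x)$ be the probability of going from $0$ to $x$ during $(0,t)$ with $|S|\le r$. Let $P^+(z)$ be the probability of going from $z$ to $(n,n)$ during $(t,1)$ with $|S|\le r$. Put $x^y=(y+r,y)$ and $z^y=x^y+(1,1)$. Then

$$
\Lambda_a(t)=\Lambda_b(t)=N!\,e^NN^{2-N}\sum_{y\ge0}\bigl[P^-(x^y)P^+(z^y)-P^-(\tau x^y)P^+(\tau z^y)\bigr].
$$

By Lemma A.1 and Stirling's formula,

$$
\Lambda_a(t)\ge N^{5/2}\sum_{y\ge0}\bigl[P^-(x^y)-P^-(\tau x^y)\bigr]P^+(z^y), \tag{A.7}
$$

and all summands are nonnegative. We keep those with $|2y-Nt|\le\sqrt N$. There are at least $\sqrt N/2$ of them.

Call a configuration *crowded* if, for one of the labels, some interval of length $2\ell$ contains more than $q$ points. Counting the points that are followed by $q$ others within distance $2\ell$, we find

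$$
\mathbf P(\text{crowded})\le N\frac{(2N\ell)^q}{q!}\le N\Bigl(\frac{2eN\ell}{q}\Bigr)^q\le CN^2\ell\,2^{-q}. \tag{A.8}
$$

We also use the following consequence of Stirling's formula. A Poisson variable with mean of order $N$ takes each integer value within $C\sqrt N$ of its mean with probability at least $cN^{-1/2}$.

*The interval $(0,t)$.* Let $A(\xi)$ and $B(\xi)$ count the points of the two labels in $[0,\xi]$. Put

$$
W(\xi)=A(\xi+\ell)-B(\xi),\qquad0\le\xi\le F_b(t).
$$

This is a simple symmetric walk. Its starting point is Poisson with mean $N\ell$. Its number of steps is independent of the starting point and is Poisson with mean $N(t-\ell)$. If the configuration is not crowded, the value of $S$ at time $s$ lies between $W(F_b(s))-q$ and $W(F_b(s))$.

Suppose that the configuration is not crowded and that $W$ starts at $i\in[1,q]$, makes $2y+r-i$ steps, stays in $[1,r]$ and ends at $r$. Then the configuration contributes to $P^-(x^y)$. Read backwards, $W$ is the gap between the two counting functions of Remark A.1 on their common range, so these functions do not meet. By Lemma A.4 with $L=r+1$ and by (A.8),

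$$
P^-(x^y)-P^-(\tau x^y)\ge cN^{-1/2}r^{-3}\sum_{i=1}^qi\,\mathbf P(W(0)=i)-CN^2\ell\,2^{-q}.
$$

The sum equals $N\ell\,\mathbf P(W(0)\le q-1)$, which is at least $N\ell/2$ by Markov's inequality. Hence

$$
P^-(x^y)-P^-(\tau x^y)\ge c\ell/N. \tag{A.9}
$$

*The interval $(t,1)$.* Take $D_\mu$ and $L_\mu$ as in the proof of (A.1), so that $0\le D_b-D_a\le2\ell$. Let $A$ and $B$ now count the points in these coordinates, and put $W=r+A-B$ on $[0,L_a]$. Its number of steps is Poisson with mean $2NL_a=N(1-t)+O(\sqrt N)$. If the configuration is not crowded, the value of $S$ at time $t+s$ lies between $W(D_a(s))-q$ and $W(D_a(s))$.

Suppose that $(L_a,L_b]$ contains $i\le q$ points of label $b$. Suppose also that $W$ makes $N-2y-r-2-i$ steps, stays in $[-q,r]$ and ends at $i$. If the configuration is not crowded, it then contributes to $P^+(z^y)$.

By Markov's inequality, $i\le q$ with probability at least $1/2$. Given $i$ and the number of steps, Lemma A.4 with $L=r+q+2$ shows that the required behaviour of $W$ has probability at least $cr^{-2}$. With (A.8) we obtain

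$$
P^+(z^y)\ge cN^{-1/2}r^{-2}-CN^22^{-q}\ge cN^{-3/2}. \tag{A.10}
$$

*Conclusion.* By (A.7), (A.9) and (A.10), $\Lambda_a(t)\ge c\sqrt N\,\ell$. So Lemma A.3 applies with $\kappa=c\sqrt n$.

For the curve used in the proof of Theorem 3.2, $Q(H(z))=(G_1(z)-G_2(z))^2/8$. Moreover, $\Psi(F)-\Psi(F^0)$ equals power minus level, multiplied by $p_n=4^{-n}\binom{2n}n\le n^{-1/2}$. Since $\delta^2\ge c/n$, the theorem follows. ∎

### A.5. Proof of Theorem 5.1

A finite set $\mathcal M\subset\mathbb Z^d$ is *M-convex* if, whenever $z,z'\in\mathcal M$ and $z_i>z_i'$, there is $j$ with $z_j<z'_j$ and $z-e_i+e_j\in\mathcal M$. Let $\mathcal N$ be the linear operator on polynomials in $v=(v_1,\dots,v_d)$ that sends $v^m$ to $v^m/m!$.

Lorentzian polynomials are a class of homogeneous polynomials with nonnegative coefficients; we include the zero polynomial. We use the following facts from [3, Section 2, Corollaries 3.7 and 3.8, Theorem 3.10].

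- **L1.** Powers of linear forms with nonnegative coefficients are Lorentzian. Partial derivatives of Lorentzian polynomials are Lorentzian.
- **L2.** A nonzero Lorentzian polynomial is log-concave on the positive orthant.
- **L3.** If $\mathcal M\subset\mathbb Z_+^d$ is M-convex, then $\mathcal N(\sum_{m\in\mathcal M}v^m)$ is Lorentzian.
- **L4.** If $g$ is Lorentzian, so is $\mathcal N(g)$. If $\mathcal N(g_1)$ and $\mathcal N(g_2)$ are Lorentzian, so is $\mathcal N(g_1g_2)$.

**Lemma A.5.** *Let $l_j\le u_j$ be integers indexed by $j$ modulo $d$. Let $\mathcal M$ be the set of increment vectors $(s_j-s_{j-1})_j$ of cyclic integer sequences with $l_j\le s_j\le u_j$. Then $\mathcal M$ is M-convex.*

*Proof.* Let $z,z'$ come from $s,s'$, and put $\Delta=s-s'$. If $z_i>z_i'$, then $\Delta_i>\Delta_{i-1}$. Being cyclic, $\Delta$ also has a descent, that is, an index $j$ with $z_j<z'_j$.

If $\Delta_i>0$, take the first descent $j$ after $i$. Then $\Delta>0$ on the arc $i,\dots,j-1$, and we lower $s$ by one there. Otherwise $\Delta_{i-1}<0$, and we take the last descent $j$ before $i$. Then $\Delta<0$ on the arc $j,\dots,i-1$, and we raise $s$ by one there.

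In either case the new sequence lies between $s$ and $s'$, and its increment vector is $z-e_i+e_j$. ∎

*Proof of Theorem 5.1.* Split the line into $d$ intervals. Let $p$ and $q$ be the vectors of their probabilities under $G_1$ and $G_2$, and let $m^{(1)},m^{(2)}$ be the vectors of cell counts.

The statistic computed from the grouped data is at most $r$ if and only if $m^{(1)}-m^{(2)}$ lies in a set $\mathcal M$ of the kind described in Lemma A.5. For the Smirnov statistic take $l_0=u_0=0$, and $l_j=-r$, $u_j=r$ for $j\ne0$. For the Kuiper statistic take $l_j=0$, $u_j=r$ for all $j$.

Choose $\chi\in\mathbb Z_+^d$ with $\mathcal M+\chi\subset\mathbb Z_+^d$, and put

$$
g_1(v)=\sum_{z\in\mathcal M}v^{z+\chi},\qquad g_2(v)=\Bigl(\sum_jq_jv_j\Bigr)^n.
$$

The coefficient of $v^{m+\chi}$ in $g_1g_2$ is $\mathbf P(m-m^{(2)}\in\mathcal M)$. Hence the probability of acceptance for the grouped data is

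$$
n!\sum_{m\in\mathbb Z_+^d,\ |m|=n}\frac{p^m}{m!}\,\mathbf P(m-m^{(2)}\in\mathcal M)=n!\,\bigl(\partial^\chi\mathcal N(g_1g_2)\bigr)(p).
$$

By L1, L3 and L4, this polynomial in $p$ is Lorentzian. By L2 and homogeneity of degree $n$, its $n$-th root is concave on the nonnegative orthant.

Now refine the partition so that its endpoints become dense. Almost surely the observations eventually lie in distinct cells, and then the grouped statistic equals $T$. Dominated convergence gives statement *i*.

For *ii*, consider $P(s,u)=\beta(G^{(s)},G^{(u)})$. This polynomial is symmetric, because the sample sizes are equal. On the diagonal it is a positive constant, because the test is distribution free and accepts the alternating word. Hence $\partial P/\partial s=0$ on the diagonal.

By *i*, the function $s\mapsto P(s,u)^{1/n}$ is concave. It therefore does not increase as $s$ moves away from $u$ in either direction. Applying this to each argument in turn proves *ii*. Unbiasedness is the case $s=0$, $s'=1$, $u=u'$. A randomized test is a mixture of two nonrandomized ones, so all levels are covered. ∎

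### A.6. Proof of Theorem 6.1

By (2.1), $T$ is a constant plus a sum of nonnegative weights over $V(w)$. Hence $\omega(T)$ is increasing submodular, and *i* follows from Theorem 3.2.

For *ii*, denote the labels by $a,b$. The largest value of $T$ is attained at $a^nb^n$ and at its mirror image under $\tau$. Every other balanced word has $|S_n|\le n-2$, so its sequence $|S_i|$ is dominated by that of $a^{n-1}bab^{n-1}$. For $n\ge3$ the latter sequence has no interior zero. Thus the critical region at the stated level consists of these two words and their mirror images.

Let $p=(1-\varepsilon)/2$. Both distributions put mass $p$ uniformly on each of $(0,1)$ and $(3,4)$. The first puts mass $\varepsilon$ uniformly on $(1,2)$, and the second puts it on $(2,3)$. A balanced word $w$ then has probability

$$
n!^2\sum_{w=w'vw''}\frac{p^{|w'|+|w''|}}{|w'|!\,|w''|!}\,\varepsilon^{|v|}m(v),
$$

where $m(a^ib^j)=1/(i!\,j!)$ and $m(v)=0$ for all other $v$. The same formula with $m(v)$ replaced by $1/|v|!$ gives the probability under the hypothesis.

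Since the critical region is invariant under $\tau$, only the differences $d(v)=(m(v)+m(\tau v))/2-1/|v|!$ matter. They vanish for $|v|\le2$ and for $v=aaa,\ bbb$. Also

$$
d(aab)=d(abb)=\tfrac1{12},\qquad d(aba)=d(bab)=-\tfrac16 .
$$

In $a^nb^n$, the factors $aab$ and $abb$ are preceded by $n-2$ and $n-1$ letters. In $a^{n-1}bab^{n-1}$, the factors $aab$, $aba$, $bab$ and $abb$ are preceded by $n-3$, $n-2$, $n-1$ and $n$ letters. Summing, we find that power minus level equals

$$
\frac{n!^2\,p^{2n-3}}{3\,(2n-3)!}\left[\binom{2n-3}{n-3}-\binom{2n-3}{n-2}\right]\varepsilon^3+O(\varepsilon^4).
$$

This is negative for small $\varepsilon>0$. For $n=3$, for instance, the level is $1/5$ and the power is $1/5-\varepsilon^3/2+O(\varepsilon^4)$. ∎

## References

1. Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.
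2. Birnbaum, Z.W. and Hall, R.A. (1960). Small sample distributions for multi-sample statistics of the Smirnov type. *Ann. Math. Statist.* **31** 710–720.
3. Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Ann. of Math.* **192** 821–891.
4. Bubeliny, P. (2011). A note on the biasedness and unbiasedness of two-sample Kolmogorov–Smirnov test. arXiv preprint.
5. Butler, C.C. (1969). A test for symmetry using the sample distribution function. *Ann. Math. Statist.* **40** 2209–2210.
6. Chavel, I. (1984). *Eigenvalues in Riemannian Geometry.* Academic Press.
7. Cohen, A. and Sackrowitz, H.B. (1975). Unbiasedness of the chi-square, likelihood ratio, and other goodness of fit tests for the equal cell case. *Ann. Statist.* **3** 959–964.
8. Doksum, K.A. and Sievers, G.L. (1976). Plotting with confidence: graphical comparisons of two populations. *Biometrika* **63** 421–434.
9. Ermakov, M. (2018). On consistency of nonparametric tests. arXiv:1807.09076.
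10. Ermakov, M. (2020). On uniform consistency of nonparametric tests II. arXiv:2004.07039.
11. Gnedenko, B.V. and Korolyuk, V.S. (1951). On the maximum discrepancy between two empirical distributions. *Dokl. Akad. Nauk SSSR* **80** 525–528.
12. Gordon, A.Y. and Klebanov, L.B. (2010). On a paradoxical property of the Kolmogorov–Smirnov two-sample test. *IMS Collections* **7** 70–74.
13. Harrell, E.M., Kröger, P. and Kurata, K. (2001). On the placement of an obstacle or a well so as to optimize the fundamental eigenvalue. *SIAM J. Math. Anal.* **33** 240–259.
14. Kuiper, N.H. (1960). Tests concerning random points on a circle. *Nederl. Akad. Wetensch. Proc. Ser. A* **63** 38–47.
15. Lehmann, E.L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* **22** 165–179.
16. Massey, F.J. (1950). A note on the power of a non-parametric test. *Ann. Math. Statist.* **21** 440–443.
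17. Miller, R. and Siegmund, D. (1982). Maximally selected chi square statistics. *Biometrics* **38** 1011–1016.
18. Smirnov, N.V. (1939). On the estimation of the discrepancy between empirical curves of distribution for two independent samples. *Bull. Math. Univ. Moscou* **2**, no. 2.
19. Sugiura, N., Murakami, H., Lee, S.K. and Maeda, Y. (2006). Biased and unbiased two-sided Wilcoxon tests for equal sample sizes. *Ann. Inst. Statist. Math.* **58** 93–100.
20. Thompson, R. (1966). Bias of the one-sample Cramér–von Mises test. *J. Amer. Statist. Assoc.* **61** 246–247.
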